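\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\V}{\mathcal V}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}\par\medskip\noindent}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\medskip\noindent\textit{Proof}\ \ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{A Direct Proof of a Fixed Point Theorem for w-Upper Semicontinuous
Set-Valued Maps, with Equilibria of Abstract Economies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Herv\'es-Beloso and Patriche proved a fixed point theorem, on products of
compact convex sets in Hausdorff locally convex spaces, for set valued maps
whose closed enlargements have nonempty convex values. We prove it with one
finite covering and one application of Brouwer's theorem. No set valued fixed
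point theorem and no passage to a limit is used. Their assumption of almost
w-upper semicontinuity turns out to hold automatically. Two of their
equilibrium theorems follow by a common argument.
\end{abstract}

\head{1. Introduction}
Since the work of Nash [11], Debreu [5] and Arrow and Debreu [1], equilibria
have usually been found as fixed points of set valued maps. The basic tool is
Kakutani's theorem [10]. Fan [6] and Glicksberg [7] carried it over to locally
convex spaces, and Himmelberg [9] relaxed the compactness of the domain. Wu [15]
gave a counterpart for families of lower semicontinuous maps.

In [8], Herv\'es-Beloso and Patriche placed the hypotheses on the enlargements
$(S_i(x)+V_i)\cap D_i$ of the maps $S_i$, where $D_i$ is compact and convex and
$V_i$ is a neighborhood of zero. Their main result, Theorem 3.1 of [8], gives a
fixed point when the graph closures of these enlargements are upper
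semicontinuous with nonempty convex values. The only proof we know is theirs. It
forms a product map for every system $(V_i)$ and applies Himmelberg's theorem to
each of these maps. It then intersects the resulting fixed point sets by
compactness, and removes the enlargements with a separate lemma. Himmelberg's
theorem must itself be derived from Brouwer's. Terkelsen's short proof [13] of
Fan's theorem can serve for that part, but the other stages remain.

In this paper we go from Brouwer's theorem to the full result in a single stage.
If there were no fixed point, then near each point some enlargement would take
its values in a convex set which misses the corresponding coordinate of the
argument. Finitely many such convex sets suffice, and they produce a continuous
self-map of a polytope with no fixed point. The argument needs no upper
semicontinuity of products, no family of approximate fixed points and no limit.

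The devices involved have a history. Combining local convex majorants over a
covering is the majorization idea of Borglin and Keiding [2] and of Yannelis and
Prabhakar [16]. Our last step is Browder's partition of unity argument [4].
Urai [14] generalized Kakutani's theorem through local conditions of a similar
kind; see also Park [12]. The computation with neighborhoods which opens our
proof also underlies Lemma 2.2 of [8]. Our contribution is to apply majorization
directly to the enlargements, so that the intermediate theorems are not needed.

Section 2 fixes the notation. Section 3 contains the proof and explains the
relation with the Kakutani--Fan--Glicksberg theorem. Section 4 treats abstract
economies.

\head{2. Preliminaries and Notation}
Let $X$ be a topological space, $Y$ a subset of a Hausdorff locally convex space
$E$, and $D$ a compact subset of $Y$. We write $\V$ for the family of open
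absolutely convex neighborhoods of $0$ in $E$, and $\V_i$ when the space is
$E_i$. This family is a basis at $0$ and is closed under finite intersections.

For $S:X\rightrightarrows Y$, let $\Gr S=\{(x,y):y\in S(x)\}$, and let
$\overline S$ be the map whose graph is the closure of $\Gr S$ in $X\times Y$.
For a neighborhood $V$ of $0$, put
\[
S^V(x)=(S(x)+V)\cap D .
\]
As $D$ is closed, $\overline{S^V}(x)$ is a compact subset of $D$. Clearly
$\overline{S^N}(x)\subseteq\overline{S^V}(x)$ if $N\subseteq V$. A map $F$ is
\textit{upper semicontinuous} if $\{x:F(x)\subseteq K\}$ is open for every open
set $K$.

\stmt{Definition 2.1} [8] The map $S$ is \textit{almost w-upper semicontinuous
with respect to} $D$ if $\overline{S^V}$ is upper semicontinuous for all $V$ in
some basis of open symmetric neighborhoods of $0$.

\medskip
Because $D$ is compact, every map has this property, by the usual closed graph
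argument.

\stmt{Lemma 2.1} \textit{For every $S$ and $V$, the map $\overline{S^V}$ is
upper semicontinuous.}

\pf Let $K$ be open and $\overline{S^V}(a)\subseteq K$. The compact set
$\{a\}\times(D\setminus K)$ misses the closed graph of $\overline{S^V}$. Hence
so does $U\times(D\setminus K)$ for some neighborhood $U$ of $a$. \eop

The only fixed point result we assume is the following.

\stmt{Brouwer's theorem} [3] \textit{A continuous map of a nonempty compact
convex subset of $\mathbb R^m$ into itself has a fixed point.}

\head{3. The Fixed Point Theorem}
The next statement is Theorem 3.1 of [8], with the assumption of almost w-upper
semicontinuity omitted. Enlargements of maps with index $i$ are taken with
respect to $D_i$.

\stmt{Theorem 3.1} \textit{Let $I$ be an index set. For each $i\in I$, let $X_i$
be a nonempty convex subset of a Hausdorff locally convex space $E_i$, and let
$D_i\subseteq X_i$ be nonempty, compact and convex. Put $X=\prod_{i\in I}X_i$
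and $D=\prod_{i\in I}D_i$. Suppose that $S_i,T_i:X\rightrightarrows X_i$
satisfy, for all $i\in I$ and $x\in X$:}

\textit{1) $\overline{S_i}(x)\subseteq T_i(x)$;}

\textit{2) $\overline{S_i^V}(x)$ is nonempty and convex for every $V\in\V_i$.}

\noindent\textit{Then there is $x^*\in D$ with $x_i^*\in T_i(x^*)$ for all
$i\in I$.}

\pf Suppose that there is no such point.

\smallskip
\textit{Step 1: local separation.} Let $a\in D$. By 1), we have
$a_i\notin\overline{S_i}(a)$ for some $i$. So there are an open neighborhood $U$
of $a$ in $X$ and $V\in\V_i$ such that $U\times(a_i+3V)$ misses $\Gr S_i$. The
open set $U\times(a_i+2V)$ then misses $\Gr S_i^V$, and hence its closure.
Therefore the open convex set $K=\overline{S_i^V}(a)+V$ misses $a_i+V$. By
Lemma 2.1, $a$ has a closed neighborhood $C$ in $D$ such that
$\overline{S_i^V}(x)\subseteq K$ and $x_i\in a_i+V$ for $x\in C$.

Since $D$ is compact, finitely many of these sets, $C_1,\dots,C_n$, cover it.
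Writing $i_k,V_k,K_k$ for the data attached to $C_k$, we have
\begin{equation}
\overline{S_{i_k}^{V_k}}(x)\subseteq K_k
\quad\text{and}\quad x_{i_k}\notin K_k
\qquad\text{for all }x\in C_k .
\end{equation}

\textit{Step 2: finitely many points.} For $z\in D$, let $J(z)=\{k:z\in C_k\}$.
Only finitely many sets $J$ arise in this way. For each of them, fix $z$ with
$J=J(z)$. Choose $y^J\in D$ by taking its $i$-th coordinate in the nonempty set
$\overline{S_i^{N_i}}(z)$, where $N_i\in\V_i$ is contained in every $V_k$ with
$i_k=i$. By (1),
\begin{equation}
y^J_{i_k}\in K_k\qquad\text{for all }k\in J .
\end{equation}

\textit{Step 3: Brouwer's theorem.} Let $Q\subseteq D$ be the convex hull of the
points $y^J$. It is a polytope, and it carries the Euclidean topology because
$\prod_iE_i$ is Hausdorff. The sets $O_J=Q\setminus\bigcup_{k\notin J}C_k$ are
open in $Q$, and they cover $Q$ since $x\in O_{J(x)}$. Take a continuous
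partition of unity $(\varphi_J)$ on $Q$ with $\varphi_J=0$ outside $O_J$.
Brouwer's theorem gives $x\in Q$ with
\[
x=\sum_J\varphi_J(x)\,y^J .
\]
Pick $k$ with $x\in C_k$. If $k\notin J$, then $x\notin O_J$, so
$\varphi_J(x)=0$. Thus $x$ is a convex combination of points $y^J$ with
$k\in J$. By (2) and the convexity of $K_k$, we get $x_{i_k}\in K_k$. This
contradicts (1). \eop

This completes the proof of the main theorem. The remaining results describe its
scope and are used in Section 4. First, it contains the
Kakutani--Fan--Glicksberg theorem, here stated for products.

\stmt{Corollary 3.1} \textit{Let $D_i$ and $D$ be as in Theorem 3.1. If each
$G_i:D\rightrightarrows D_i$ has a closed graph and nonempty convex values, then
there is $x^*\in D$ with $x_i^*\in G_i(x^*)$ for all $i\in I$.}

\pf Take $X_i=D_i$ and $S_i=T_i=G_i$. To verify 2), it suffices to show that
\[
\overline{G_i^V}(x)=(G_i(x)+\cl V)\cap D_i .
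\]
The right side has a closed graph, because the sum of the compact set $\Gr G_i$
and the closed set $\{0\}\times\cl V$ is closed. So it contains the left side.
Conversely, let $y=s+v\in D_i$ with $s\in G_i(x)$ and $v\in\cl V$. Then
$s+tv\in G_i^V(x)$ for $0\le t<1$, and so $y\in\overline{G_i^V}(x)$. \eop

Next we identify what hypothesis 2) says about the map itself. The inclusion
$\subseteq$ below is Lemma 2.2 of [8].

\stmt{Proposition 3.1} \textit{In the setting of Section 2, for every $x\in X$,}
\[
\bigcap_{V\in\V}\overline{S^V}(x)=\overline S(x)\cap D .
\]
\textit{If $\overline{S^V}(x)$ is nonempty and convex for all $V\in\V$, then so
is $\overline S(x)\cap D$.}

\pf Both sides lie in $D$, so let $y\in D$. If $y\notin\overline S(x)$, then
$U\times(y+2V)$ misses $\Gr S$ for some neighborhood $U$ of $x$ and some
$V\in\V$. Then $U\times(y+V)$ misses $\Gr S^V$, so $y\notin\overline{S^V}(x)$.
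If $y\in\overline S(x)$ and $V\in\V$, then every neighborhood of $x$ contains a
point $z$ such that $S(z)$ meets $y+V$, that is, $y\in S^V(z)$. Hence
$y\in\overline{S^V}(x)$. Finally, a downward directed family of nonempty compact
convex sets has a nonempty convex intersection. \eop

\noindent\textit{Remark 3.1} A reader who grants the
Kakutani--Fan--Glicksberg theorem can obtain Theorem 3.1 in one further line. By
Proposition 3.1, the map $x\mapsto\prod_i(\overline{S_i}(x)\cap D_i)$ on $D$ has
nonempty convex values, and its graph is closed, so it has a fixed point. In
view of Corollary 3.1, the two theorems are therefore equivalent. This is why
our main proof quotes neither that theorem nor Himmelberg's.

\head{4. Application in the Equilibrium Theory}
\textbf{4.1 The Model}

\smallskip\noindent
We use Yuan's model, as presented in [8].

\stmt{Definition 4.1} An \textit{abstract economy}
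$\Gamma=(X_i,A_i,P_i,B_i)_{i\in I}$ consists of action sets $X_i$, constraint
maps $A_i,B_i:X\rightrightarrows X_i$ and preference maps
$P_i:X\rightrightarrows X_i$, where $X=\prod_iX_i$. A point $x^*\in X$ is an
\textit{equilibrium} if $x_i^*\in\overline{B_i}(x^*)$ and
$A_i(x^*)\cap P_i(x^*)=\emptyset$ for all $i\in I$.

\medskip
Put $H_i(x)=A_i(x)\cap P_i(x)$ and $W_i=\{x\in X:H_i(x)\neq\emptyset\}$.

\medskip\noindent\textbf{4.2 Existence of Equilibria}

\smallskip\noindent
Cases (a) and (b) of the next result contain Theorems 4.1 and 4.2 of [8],
respectively.

\stmt{Theorem 4.1} \textit{Let $\Gamma$ be an abstract economy, with $X_i$,
$D_i$ and $D$ as in Theorem 3.1. Suppose that, for each $i\in I$:}

\textit{1) $W_i$ is open, and $H_i(x)\subseteq B_i(x)$ for all $x\in X$;}

\textit{2) $\overline{B_i^V}$ has nonempty convex values for every $V\in\V_i$;}

\textit{3) one of the following holds:}
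\begin{itemize}
\item[(a)] \textit{for all $x\in W_i$, we have $x_i\notin\overline{H_i}(x)$, and
$\overline{H_i^V}(x)$ is nonempty and convex for every $V\in\V_i$;}
\item[(b)] \textit{for all $x\in W_i$, we have $P_i(x)\subseteq D_i$ and
$x_i\notin\overline{P_i}(x)$, and $\overline{M_i}(x)$ is convex, where
$M_i=A_i^V\cap P_i$ for one fixed $V\in\V_i$.}
\end{itemize}
\textit{Then $\Gamma$ has an equilibrium in $D$.}

\pf Let $R_i(x)=\overline{B_i}(x)\cap D_i$. This map has a closed graph, and its
values are nonempty and convex by Proposition 3.1. Let $L_i=\overline{H_i}$ in
case (a) and $L_i=\overline{M_i}$ in case (b). In both cases
$x_i\notin L_i(x)$ for $x\in W_i$. Define $G_i:D\rightrightarrows D_i$ by
\[
G_i(x)=\begin{cases}
R_i(x)\cap L_i(x)&\text{if }x\in W_i,\\
R_i(x)&\text{if }x\notin W_i .
\end{cases}
\]
Its graph is the intersection of the closed sets $\Gr R_i$ and
$\Gr L_i\cup((X\setminus W_i)\times X_i)$ with $D\times D_i$, so it is closed.

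Let $x\in D\cap W_i$. In case (a), $G_i(x)=\overline{H_i}(x)\cap D_i$ by 1), and
this set is nonempty and convex by Proposition 3.1. In case (b), $G_i(x)$ is an
intersection of two convex sets, both of which contain the nonempty set
$H_i(x)$.

Corollary 3.1 now gives $x^*\in D$ with
$x_i^*\in G_i(x^*)\subseteq\overline{B_i}(x^*)$ for all $i$. If $x^*\in W_i$,
then $x_i^*\in L_i(x^*)$, which is impossible. Hence $H_i(x^*)=\emptyset$ for
all $i$. \eop

\head{5. Concluding Remarks}
The fixed point theorem of [8] follows from Brouwer's theorem by a finite
covering argument, for an arbitrary index set and with no semicontinuity
assumption. Brouwer's theorem is in turn a special case, by Corollary 3.1. The
first two equilibrium theorems of [8] follow as well. The third, Theorem 4.3 of
[8], rests on a different selection property and is not treated here.

\end{document}
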